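\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\OO}{\mathcal O}
\newcommand{\Mat}{\mathrm{Mat}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bf ReLU pattern ideals can require generators of doubly exponential degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
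\maketitle

\begin{abstract}
Finkel, Fu, and Wu proved that the ideal of relations among the linear maps on
all activation regions of a nondegenerate, shallow, unbiased ReLU network is
generated in degree at most two. Working without biases, we show that this
degree can become doubly exponential in the width if some regions are omitted
or if one hidden layer is added. For architecture $(3,n,4)$ and large $n$, we
construct a simultaneously realizable set of at most $2n$ patterns whose ideal
needs a generator of degree $2^{2^{\Omega(n)}}$. For architecture $(3,n,4,1)$,
the same bound holds for the full canonical pattern set on a nonempty open set
of parameters. Both bounds are optimal up to the constant in the top exponent.
Nondegeneracy cannot be dropped either. For a family of shallow networks with
opposite pairs of neurons and growing input dimension, the canonical pattern
variety is not linear, yet every equation that does not vanish on its linear
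span has exponential degree.
\end{abstract}

\section*{Introduction}

On each of its activation regions, an unbiased ReLU network is given by a single
matrix, and all these matrices depend on the same weights. For a set $\A$ of
activation patterns, Alexandr and Mont\'ufar \cite{AM} encode the resulting
dependencies in the pattern variety $U^\A$ and its prime ideal $J^\A$. They
derive determinantal equations and ask which of them give minimal generators
\cite[Problem~35]{AM}. They also note that computing such ideals by elimination
is exposed to the doubly exponential worst case of Gr\"obner bases
\cite[\S3.2]{AM}.

The ideals determined since then are far from this worst case. For two patterns
of a shallow network, Alexandr, Grillo, Holleben, Mont\'ufar, and Yu
\cite{AGHMY} prove that $J^\A$ is generated by minors of size at most one more
than the width. Finkel, Fu, and Wu \cite[\S3.2]{FFW} treat the canonical set
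$\A_\theta$ of all patterns realized by a shallow parameter $\theta$. If
$\theta$ is \emph{nondegenerate}, meaning that its first-layer rows are nonzero
and pairwise linearly independent, then linear forms and $2\times2$ minors
generate $J^{\A_\theta}$. With one output, linear forms suffice. Their theorem
raises three questions. How large can the degrees of the generators become
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item if only some of the patterns in $\A_\theta$ are retained?
\item if the network has more than one hidden layer?
\item if $\theta$ is degenerate?
\end{enumerate}
We answer the first two up to the constant in a double exponent, for the layer
sizes specified below, and give an exponential lower bound for the third.

For an affine variety $U$, let $\delta(U)$ be the least $d\geq1$ such that the
ideal of $U$ is generated in degree at most $d$. Architectures are written
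$(n_0,\ldots,n_m)$, where $n_0$ is the input dimension. Our first two results
assume
\begin{equation}\label{eq:sizes}
\min(n_0,n_2)\geq3\qquad\text{and}\qquad\max(n_0,n_2)\geq4.
\end{equation}

\begin{restatable}[Omitting regions]{maintheorem}{thmshallow}\label{thm:shallow}
There is an absolute constant $c>0$ such that the following holds whenever
$n_0,n_2$ satisfy \eqref{eq:sizes} and $n_1$ is sufficiently large. There is a
set $\A\subseteq\{0,1\}^{n_1}$ of at most $2n_1$ patterns, all sharing an active
neuron, such that
\[
\delta(U^\A)\geq2^{2^{cn_1}}
\]
and $\A\subseteq\A_\theta$ for every $\theta$ in a nonempty open set of
nondegenerate parameters of architecture $(n_0,n_1,n_2)$.
\end{restatable}

For these parameters $\delta(U^{\A_\theta})\leq2$, so the growth comes entirely
from forgetting regions. Forgetting regions is what a finite data set does: with
$n_0$ linearly independent inputs in each region of $\A$, the output variety of
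\cite{AM} is linearly isomorphic to $U^\A$. Theorem~\ref{thm:shallow} also limits
any extension of \cite{AGHMY} to more patterns. Whatever matrices of linear forms
are built from the blocks, their minors of size less than $2^{2^{cn_1}}$ do not
generate $J^\A$.

With a second hidden layer, no region needs to be forgotten. Following
\cite{FFW}, call $\theta$ \emph{pattern-stable} if $\A_\theta$ is constant near
$\theta$.

\begin{restatable}[Adding hidden layers]{maintheorem}{thmdeep}\label{thm:deep}
Fix $m\geq3$ and positive integers $n_0,n_2,\ldots,n_m$ satisfying
\eqref{eq:sizes}. There is $c>0$ such that, for every sufficiently large $n_1$,
\[
\delta(U^{\A_\theta})\geq2^{2^{cn_1}}
\]
on a nonempty open set of pattern-stable parameters of architecture
$(n_0,\ldots,n_m)$.
\end{restatable}

Thus the canonical ideals of nondegenerate networks of architecture $(3,n,1)$
are linear, while those of architecture $(3,n,4,1)$ reach doubly exponential
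degree on a set of positive measure. In particular, no genericity assumption can
extend the quadratic bound to deep networks. When all widths other than $n_1$
are fixed, every pattern set satisfies $\delta(U^\A)\leq2^{2^{O(n_1)}}$
(Proposition~\ref{prop:upper}). Theorems~\ref{thm:shallow} and~\ref{thm:deep} are
therefore optimal up to the value of $c$.

These two theorems concern ideals. As sets, the same varieties are cut out in
degree $2^{O(n_1)}$, by B\'ezout's inequality and \cite[Proposition~3]{Heintz}.
Our answer to the third question applies even to set-theoretic equations.

\begin{restatable}[Opposite neurons]{maintheorem}{thmopposite}\label{thm:opposite}
Let $r\geq2$, and let $\theta$ have architecture $(3r+1,6r,2)$ and first-layer
rows $\pm w_1^\top,\ldots,\pm w_{3r}^\top$, where the $w_j$ are pairwise linearly
independent. Then $U^{\A_\theta}$ is a proper subvariety of its linear span.
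Every polynomial that vanishes on $U^{\A_\theta}$ but not on this span has degree
at least $3^{(r-1)/2}$.
\end{restatable}

The source of doubly exponential growth is the semigroup presentation of Mayr and
Meyer \cite{MM}. Bayer and Stillman \cite{BS} used it to obtain syzygies of large
degree, and McCullough and Peeva \cite{MP} turned such syzygies into generators
of prime ideals through Rees-like algebras. We follow the same general route. The
difficulty is that the parametrization is prescribed: a shallow network only
forms sums of independent rank-one matrices. We group these matrices into triples
whose sums can be read from the blocks. The left kernel of one such sum gives
linear equations for two neurons at once, which lets us use a single coefficient
twice. This is enough to simulate the presentation, provided the simulation
survives arbitrary perturbations of the sums. To pass to deep networks, we show
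that a second hidden layer can hide the unwanted regions
(Proposition~\ref{prop:transfer}). The proof of Theorem~\ref{thm:opposite} is
independent and uses a degeneration to a monomial map.

Section~\ref{sec:prelim} fixes notation and records the upper bound.
Section~\ref{sec:core} contains the algebraic construction, and
Section~\ref{sec:planar} realizes it by a line arrangement.
Sections~\ref{sec:deep} and~\ref{sec:opposite} treat deep networks and opposite
neurons.

\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and pattern varieties}

We use the conventions of \cite{FFW}. A parameter
$\theta=(W_1,\ldots,W_m)\in\PP_{n_0,\ldots,n_m}$ consists of real matrices
$W_\ell$ of size $n_\ell\times n_{\ell-1}$. There are no biases, and the output
layer is linear. A hidden neuron is active at an input if its preactivation there
is positive. For a pattern $A=(A^{(1)},\ldots,A^{(m-1)})$ with
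$A^{(\ell)}\in\{0,1\}^{n_\ell}$, the corresponding \emph{block} is
\[
M_A(\theta)=W_m\diag(A^{(m-1)})W_{m-1}\cdots\diag(A^{(1)})W_1 .
\]
The variety $U^\A$ is the complex Zariski closure of the image of
$\theta\mapsto(M_A(\theta))_{A\in\A}$. Allowing complex weights gives the same
closure. The set $\A_\theta$ consists of the patterns that occur throughout some
nonempty open set of inputs. An input is \emph{$\theta$-generic} if no hidden
preactivation vanishes there. By continuity, its pattern then belongs to
$\A_{\theta'}$ for all $\theta'$ near $\theta$.

\subsection{Degrees of generators}

Two varieties are \emph{linearly isomorphic} if a linear isomorphism between
their spans carries one onto the other. Such varieties have the same $\delta$.

\begin{lemma}[Retracts]\label{lem:retract}
Let $\iota,\pi$ be linear maps between the ambient spaces of $U$ and $U'$ with
$\pi\iota=\mathrm{id}$, $\iota(U)\subseteq U'$, and $\pi(U')\subseteq U$. Then
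$\delta(U)\leq\delta(U')$.
\end{lemma}

\begin{proof}
Let the $F_j$ generate the ideal of $U'$. If $F$ vanishes on $U$, write
$F\circ\pi=\sum H_jF_j$. Then $F=\sum(H_j\circ\iota)(F_j\circ\iota)$, and each
$F_j\circ\iota$ vanishes on $U$.
\end{proof}

\begin{proposition}[Upper bound]\label{prop:upper}
For fixed $m$ and $n_0,n_2,\ldots,n_m$, every pattern set satisfies
$\delta(U^\A)\leq2^{2^{O(n_1)}}$.
\end{proposition}

\begin{proof}
Each block is a sum of matrices indexed by its active paths, and there are only
$n_1\cdots n_{m-1}$ paths. Hence the entries of the blocks span a space of
polynomials with a basis $F_1,\ldots,F_q$, where $q=O(n_1)$ and $\deg F_j=m$.
Up to linear isomorphism, the ideal of $U^\A$ is obtained by eliminating the
$O(n_1)$ weights from $(Y_1-F_1,\ldots,Y_q-F_q)$. By Dub\'e's theorem
\cite{Dube}, an ideal generated in degree at most $m$ in $v$ variables has, for
every monomial order, a Gr\"obner basis of degree at most
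$2(m^2/2+m)^{2^{v-1}}$. Apply this to an elimination order.
\end{proof}

\subsection{Shallow pattern varieties}

Let $\Mat=\C^{n_2\times n_0}$, and let $\RR\subseteq\Mat$ consist of the matrices
of rank at most one. For a shallow network, $M_A=\sum_kA_kV_k$, where $V_k$ is the
product of column $k$ of $W_2$ and row $k$ of $W_1$. For complex weights, the
tuple $(V_k)$ ranges over $\RR^{n_1}$.

For a subspace $E\subseteq\C^{n_1}$, let $U_E$ be the closure of the image of
$\RR^{n_1}$ in $\Mat^{n_1}/(E^\perp\otimes\Mat)$, where $E^\perp$ is the
annihilator of $E$. Its ideal $J_E$ consists of the polynomials in
$V_1,\ldots,V_{n_1}$ that vanish on $\RR^{n_1}$ and are invariant under all
translations
\[
(V_k)_k\longmapsto(V_k+t_kH)_k,\qquad t\in E^\perp,\ H\in\Mat.
\]
If $E$ is the span of $\A$, then $(V_k)\mapsto(\sum_kA_kV_k)_{A\in\A}$ has kernel
$E^\perp\otimes\Mat$. Thus $U^\A$ is linearly isomorphic to $U_E$.

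\section{Counter graphs and triples of neurons}\label{sec:core}

In this section $\Mat=\C^{4\times3}$. The standard bases of $\C^4$ and $\C^3$ are
$p_1,\ldots,p_4$ and $q_1,q_2,q_3$. For a $3\times4$ matrix $X$ and a $4\times3$
matrix $V$, put $\langle X,V\rangle=\tr(XV)$.

\subsection{Counter graphs}

We need the following form of the Mayr--Meyer construction.

\begin{theorem}[{\cite[Lemmas~6 and~8]{MM}}]\label{thm:MM}
For each $r\geq1$ there is a list of relations $u\equiv u'$ between nonconstant
monomials, with degrees summing to $O(r)$, and there are variables
$\mathsf S,\mathsf F,\mathsf C,\mathsf B$ with the following property. In the
congruence on monomials generated by these relations, exactly one multiple of
$\mathsf F$ is congruent to $\mathsf{SC}$, namely
$\mathsf{FC}\mathsf B^{2^{2^r}}$.
\end{theorem}

\begin{definition}[Counter graph]
A \emph{counter graph} is a finite directed graph in which every edge is labeled
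by $1$ or by a variable. Its vertices are called \emph{states}, and two distinct
states $s,f$ are distinguished. A \emph{configuration} is a pair $(u,\alpha)$ of a
monomial and a state. An edge $\alpha\to\beta$ labeled $x$ joins $(u,\alpha)$ and
$(ux,\beta)$ for every $u$, making the configurations into an undirected graph.
The counter graph \emph{computes} $\mu$ if $(\mu,f)$ is the unique configuration
with state $f$ in the component of $(1,s)$.
\end{definition}

In that case $(1,s)$ is also the only configuration with state $s$ in its
component. Indeed, $(u,s)$ is connected to $(u\mu,f)$.

Counter graphs are reversible vector addition systems with states \cite{HP}. The
second step of the next proof is the usual device of calling a subroutine and
storing a return address.

\begin{lemma}\label{lem:graph}
For each $r\geq1$, some counter graph with $O(r)$ states and edges computes a
monomial $\mu$ of degree greater than $2^{2^r}$ and admits an assignment of matrix
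units $y_\alpha\in\Mat$ to its states such that:
\begin{enumerate}[label=(\roman*)]
\item if $\alpha\to\beta$ is labeled $1$, then $y_\alpha$ and $y_\beta$ lie in
different rows and different columns;
\item each variable labels at most two edges, and its $h$-th edge
$\alpha_h\to\beta_h$ has $y_{\alpha_h}=p_1q_h^\top$ and
$y_{\beta_h}=p_2q_h^\top$;
\item $y_s=y_f=p_3q_3^\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: encoding the relations.}
Start with a state $o$. A \emph{$u$-path} is a directed path to $o$, with new
interior states, labeled by variables whose product is $u$. For each relation
$u\equiv u'$ of Theorem~\ref{thm:MM}, add a state with an outgoing $u$-path and
an outgoing $u'$-path. Add $s$ with an $\mathsf{SC}$-path and $f$ with an
$\mathsf F$-path.

Assign to $(v,\alpha)$ the congruence class of $v$ times the product of the labels
on a directed path from $\alpha$ to $o$. This class is well defined and constant
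on components. Conversely, every configuration is connected to one with state
$o$, and $(vu,o)$ is connected to $(vu',o)$ for each relation. Components
therefore correspond to congruence classes, and the graph computes
$\mu=\mathsf C\mathsf B^{2^{2^r}}$.

\emph{Step 2: using each variable at most twice.}
For each variable $x$, add two states $x^-,x^+$ and an edge $x^-\to x^+$ labeled
$x$. Replace each old edge $\gamma\colon\alpha\to\beta$ labeled $x$ by the edges
$\alpha\to x^-$ and $\beta\to x^+$, both labeled by a new variable $z_\gamma$.
Consider the configurations $(v,\alpha)$ and $(vz_\gamma,x^\pm)$, where $v$
involves only old variables, $\alpha$ is an old state, and $\gamma$ was labeled
$x$. They form a union of components. The only connections among them are the
chains
\[
(v,\alpha),\quad(vz_\gamma,x^-),\quad(vxz_\gamma,x^+),\quad(vx,\beta)
\]
and the dead ends from $(v,\beta)$ to $(vz_\gamma,x^+)$ with $x\nmid v$. Hence
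the new graph still computes $\mu$.

\emph{Step 3: assigning the matrix units.}
Give every existing state the matrix $p_3q_3^\top$. Subdivide each edge into three
edges, keeping its label on the middle one and labeling the others $1$. Assign
matrices to the new states as in (ii).
\end{proof}

\subsection{Triples of neurons}

Fix a graph as in Lemma~\ref{lem:graph}. Write $\mathbf x$ for its variables and
$e_\alpha$ for the basis vectors of the free abelian group on its states.

We use $n=O(r)$ neurons, grouped into triples $(i,0),(i,1),(i,2)$. Each triple has
two \emph{loads} $t_{i1},t_{i2}$, which are integer combinations of the
$e_\alpha$. It also has a \emph{frame}, consisting of independent vectors
$c_0,c_1,c_2\in\C^4$ and a basis $w_0,w_1,w_2$ of $\C^3$. The loads will determine
the subspace $E$. The frames will specify a family of points of $\RR^n$,
depending on $\mathbf x$, at which we differentiate. The triples are as follows.
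Any load not specified is zero.
\begin{enumerate}[label=(T\arabic*)]
\item For each state $\alpha$, take one triple for each of the twelve frames of
standard basis vectors with $c_0w_1^\top=y_\alpha$. Put $t_{i1}=e_\alpha$.

\item For each variable $x$, with edges $\alpha_h\to\beta_h$, take three triples
with $t_{ih}=e_{\beta_h}$. Put $(w_0,w_1,w_2)=(q_3,q_1,q_2)$ and $c_0=p_2$, and
let $\{c_1,c_2\}$ run through the two-element subsets of $\{p_1,p_3,p_4\}$.

\item For each variable $x$, take one more triple, with
$t_{ih}=e_{\alpha_h}-e_{\beta_h}$ and
\[
(c_0,c_1,c_2)=(p_2-xp_1,\,p_3,\,p_4),\qquad(w_0,w_1,w_2)=(q_3,q_1,q_2).
\]

\item For each edge $\alpha\to\beta$ labeled $1$, take one triple with
$t_{i1}=e_\alpha-e_\beta$. Write $y_\alpha=pq^\top$ and $y_\beta=p'q'^\top$,
choose standard basis vectors $p''\neq p,p'$ and $q''\neq q,q'$, and put
\[
(c_0,c_1,c_2)=\bigl(\tfrac12(p'-p),\,\tfrac12(p'+p),\,p''\bigr),\qquad
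(w_0,w_1,w_2)=(q'-q,\,q'+q,\,q'').
\]
This choice gives
\begin{equation}\label{eq:T4}
c_0w_0^\top+c_1w_1^\top=y_\alpha+y_\beta,\qquad
c_0w_1^\top+c_1w_0^\top=y_\beta-y_\alpha .
\end{equation}

\item Take two triples $i_s$ and $i_f$, with first loads $e_s$ and $e_f$. Both
have $(c_0,c_1,c_2)=(p_1,p_2,p_4)$ and $(w_0,w_1,w_2)=(q_1,q_2,q_3)$.
\end{enumerate}
Define
\begin{equation}\label{eq:E0}
E_0=\Bigl\{a\in\C^n:\ \sum_i\sum_{h=1}^2(a_{ih}-a_{i0})\,t_{ih}=0\Bigr\}.
\end{equation}
There is one scalar equation for each state. The two loads of a triple have
disjoint supports, so all coefficients lie in $\{0,\pm1\}$. Only $O(r)$ of them
are nonzero.

\subsection{The lower bound}

Realizing $E_0$ by activation patterns will require auxiliary neurons, so we allow
for them now.

\begin{proposition}\label{prop:core}
Let $E\subseteq\C^n\times\C^{n'}$ be any subspace with
$E\cap(\C^n\times0)=E_0\times0$. Then $\delta(U_E)>2^{2^r}$.
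\end{proposition}

The hypothesis says that the projection of $E^\perp$ to $\C^n$ is $E_0^\perp$.
Let $V(\mathbf x)\in\RR^{n+n'}$ be given by $V_{ih}=c_hw_h^\top$ in the frame of
triple $i$, with the last $n'$ matrices equal to zero. Its entries have degree at
most one in $\mathbf x$. For a polynomial $F$, let $\partial F$ be its derivative
at $V(0)$ in the direction that adds $y_s$ to $V_{i_s1}$ and $-y_s$ to $V_{i_s0}$.
We show that some equation detects this direction, and that no equation of small
degree does.

\begin{lemma}\label{lem:small}
If $F\in J_E$ and $\partial F\neq0$, then $\deg F>\deg\mu$.
\end{lemma}

\begin{proof}
Write $dF=\sum_k\langle\nabla_kF,dV_k\rangle$, and put
\[
X_{ih}=(\nabla_{ih}F-\nabla_{i0}F)(V(\mathbf x))\in\C[\mathbf x]^{3\times4},
\qquad h=1,2.
\]
These matrices have degree at most $\deg F-1$. The last $n'$ gradients vanish at
$V(\mathbf x)$, since the lines through the origin in $\RR$ span $\Mat$.
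Translation invariance therefore gives
\begin{equation}\label{eq:balance}
\sum_{i,h}X_{ih}\,t_{ih}=0,
\end{equation}
which is one matrix equation for each state.

Within a triple, replace $V_{i0}$ by $c_0(w_0-\tau w_h)^\top$ and $V_{ih}$ by
$(c_h+\tau c_0)w_h^\top$. As $\tau$ varies, this curve stays in $\RR^{n+n'}$, so
$F$ vanishes on it. The same holds with the roles of $c$ and $w$ exchanged.
Differentiating at $\tau=0$ gives
\[
\langle X_{ih},c_0w_h^\top\rangle=\langle X_{ih},c_hw_0^\top\rangle=0 .
\]
For a load $e_\alpha$ in (T1) or (T2), it follows that
$\langle X_{ih},y_\alpha\rangle=0$. A load $e_\alpha-e_\beta$ in (T3) or (T4)
belongs to an edge $\gamma\colon\alpha\to\beta$. If $x_\gamma$ is its label, then
\[
\langle X_{ih},y_\beta\rangle=x_\gamma\langle X_{ih},y_\alpha\rangle .
\]
In (T3) this holds because $c_0w_h^\top=y_\beta-x_\gamma y_\alpha$, and in (T4)
it follows from \eqref{eq:T4}.

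Now pair the coefficient of each $e_\alpha$ in \eqref{eq:balance} with $y_\alpha$.
We obtain
\[
\lambda_se_s+\lambda_fe_f
+\sum_{\gamma\colon\alpha\to\beta}\lambda_\gamma(e_\alpha-x_\gamma e_\beta)=0,
\]
where the $\lambda$'s are polynomials in $\mathbf x$ of degree at most $\deg F-1$,
and $\lambda_s(0)=\partial F$. Apply the $\C$-linear functional that sends
$ue_\alpha$ to $1$ if $(u,\alpha)$ lies in the component of $(1,s)$, and to $0$
otherwise. It kills the sum over edges. Hence the coefficient of $\mu$ in
$\lambda_f$ is $-\lambda_s(0)\neq0$, and $\deg F-1\geq\deg\mu$.
\end{proof}

\begin{lemma}\label{lem:exists}
There is $G\in J_E$ with $\partial G\neq0$.
\end{lemma}

\begin{proof}
The sums $D_i=V_{i0}+V_{i1}+V_{i2}$ are translation invariant by \eqref{eq:E0}.
Let $D_i^0$ be their values at $V(0)$. Let $\OO$ be the local ring of rational
functions in the entries of all the $D_i$ that are regular at $(D_i^0)_i$, and put
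\[
S_i=\{X\in\OO^{3\times4}:XD_i\in\OO\cdot I_3\}.
\]
Since $D_i^0$ has rank three, $D_i$ has a left inverse $D_i^+$ over $\OO$. A
complex matrix $X$ with $XD_i^0=\sigma I_3$ lifts to the element
$X+(\sigma I_3-XD_i)D_i^+$ of $S_i$. Likewise, if $p^\top D_i^0=0$, then $p$ lifts
to a \emph{kernel vector} $\nu\in\OO^4$, given by $\nu^\top=p^\top(I_4-D_iD_i^+)$.
It satisfies $\nu^\top D_i=0$, so $q\nu^\top\in S_i$ for every $q\in\C^3$.

Let $Q$ be the quotient of $\bigoplus_\alpha\OO^{3\times4}e_\alpha$ by all elements
$Xt_{ih}$ with $X\in S_i$ and $i\neq i_s$. Let $Q_\alpha$ be the image of the
summand indexed by $\alpha$. We first prove that $Q_s=0$.

\emph{Step 1: $Xe_\alpha$ generates $Q_\alpha$ whenever
$\langle X,y_\alpha\rangle$ is a unit.}
Write $y_\alpha=pq^\top$. Consider the span of the reductions of the modules $S_i$
modulo the maximal ideal, over the triples (T1) of $\alpha$. Each standard basis
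vector $p'\neq p$ is omitted by one of these frames, so the span contains all
matrix units $q'p'^\top$ with $p'\neq p$. It also contains
$(D_i^0)^\top=w_0p^\top+w_1c_1^\top+w_2c_2^\top$, because
$(D_i^0)^\top D_i^0=I_3$. Hence it contains $w_0p^\top$ for both choices of
$w_0\neq q$. These eleven matrix units span the annihilator of $y_\alpha$, and
Nakayama's lemma proves the claim.

\emph{Step 2: an edge $\alpha\to\beta$ labeled $1$ gives $Q_\alpha=Q_\beta$.}
Its triple has $D_i^0=y_\alpha+y_\beta+p''q''^\top$ by \eqref{eq:T4}, so
$(D_i^0)^\top D_i^0=I_3$. Lift $(D_i^0)^\top$ to $X\in S_i$. Then
$Xe_\alpha=Xe_\beta$ in $Q$, and by Step~1 this element generates both modules.

\emph{Step 3: for each variable $x$, a single element $\tilde x\in\OO$ satisfies
$Q_{\alpha_h}=\tilde xQ_{\beta_h}$ for all edges $\alpha_h\to\beta_h$ labeled $x$.}
The three triples (T2) of $x$ have kernel vectors $\nu_1,\nu_3,\nu_4$ lifting
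$p_1,p_3,p_4$. Together with $p_2$, they form a basis of $\OO^4$. The triple (T3)
has a kernel vector $\nu$ lifting $p_1$. Let $\tilde x$ be the coefficient of $p_2$
when $\nu$ is written in this basis. It does not depend on $h$. In $Q$ we have
\[
q_h\nu^\top e_{\alpha_h}=q_h\nu^\top e_{\beta_h}
=\tilde x\,q_hp_2^\top e_{\beta_h},
\]
where the first equality uses (T3) and the second uses (T2). By Step~1,
$q_h\nu^\top e_{\alpha_h}$ generates $Q_{\alpha_h}$ and $q_hp_2^\top e_{\beta_h}$
generates $Q_{\beta_h}$.

\emph{Step 4: following the computation.}
Extend $x\mapsto\tilde x$ multiplicatively to monomials. By Steps~2 and~3, the
submodule $\tilde uQ_\alpha$ depends only on the component of $(u,\alpha)$. Thus
$Q_s=\tilde\mu Q_f$. The triples $i_s$ and $i_f$ have kernel vectors $\nu_s$ and
$\nu_f$ lifting $p_3$. The generator $q_3\nu_f^\top e_f$ of $Q_f$ is one of the
relations defining $Q$. Hence $Q_f=0$, and so $Q_s=0$.

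\emph{Step 5: the equation.}
Since $q_3\nu_s^\top e_s$ vanishes in $Q$, there are $X_{ih}\in S_i$ with
\[
\sum_{i,h}X_{ih}\,t_{ih}=0
\qquad\text{and}\qquad
\langle X_{i_s1},y_s\rangle\text{ a unit of }\OO.
\]
After clearing denominators, we may assume that the $X_{ih}$ are polynomial in the
entries of the $D$'s. Write $X_{ih}D_i=\sigma_{ih}I_3$, and set
\[
G=\sum_i\sum_{h=1}^2\bigl(\langle X_{ih},V_{ih}\rangle-\sigma_{ih}\bigr).
\]
The relation $\sum X_{ih}t_{ih}=0$ makes $G$ translation invariant. At a general
point of $\RR^n$, write $D_i=CW$, where $V_{ih}$ is the product of column $h$ of
$C$ and row $h$ of the invertible $3\times3$ matrix $W$. Conjugating
$X_{ih}CW=\sigma_{ih}I_3$ by $W$ gives $WX_{ih}C=\sigma_{ih}I_3$. The diagonal
entry of the left side indexed by $h$ is $\langle X_{ih},V_{ih}\rangle$. Every
summand of $G$ therefore vanishes on $\RR^n$, and $G\in J_E$.

Finally, the direction defining $\partial$ fixes every $D_i$. Thus $\partial G$ is
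the value of $\langle X_{i_s1},y_s\rangle$ at $(D_i^0)_i$, which is nonzero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Write $G=\sum H_jF_j$ in terms of any generators $F_j$ of $J_E$. Each $F_j$
vanishes at $V(0)$, so $\partial G=\sum H_j(V(0))\,\partial F_j$. Some
$\partial F_j$ is therefore nonzero, and Lemma~\ref{lem:small} gives
$\deg F_j>2^{2^r}$.
\end{proof}

\section{Realization by line arrangements}\label{sec:planar}

We now obtain a subspace $E$ as in Proposition~\ref{prop:core} from the patterns
of a network with three inputs.

\begin{lemma}\label{lem:planar}
Let $E_0\subseteq\C^n$ be defined by equations $\sum_k\epsilon_{\alpha k}a_k=0$
with coefficients in $\{0,\pm1\}$, of which $b$ are nonzero in total. There are a
shallow parameter $\theta$ with $n_0=3$ and $n_1=O(n+b)$, and at most $2n_1$
inputs, all $\theta$-generic, whose patterns span a subspace $E$ with
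\[
E\cap(\C^n\times0)=E_0\times0.
\]
Moreover, one neuron is active at all these inputs.
\end{lemma}

\begin{proof}
On an affine plane in $\R^3$ not containing the origin, a neuron can be specified
by a line and its active side. Discard any trivial equations, and choose distinct
nonvertical lines $L_\alpha$, one for each equation.

We place points called \emph{sites}. There is a site $z_k$ for each $k$, a site
$z_{\alpha k}$ whenever $\epsilon_{\alpha k}\neq0$, and a further site
$z'_{\alpha k}$ whenever $\epsilon_{\alpha k}=1$. Choosing them one at a time, we
can arrange that the sites on $L_\alpha$ are exactly the $z_{\alpha k}$, that
three sites are collinear only when they lie on one $L_\alpha$, and that no two
sites lie on a vertical line.

The first $n$ neurons are nonvertical lines, the $k$-th containing $z_k$ and no
other site. The remaining neurons are:
\begin{enumerate}[label=(\alph*)]
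\item a vertical line just to the left of each site;
\item the line through $z_k$ and $z_{\alpha k}$ if $\epsilon_{\alpha k}=-1$, and
the two lines joining $z'_{\alpha k}$ to $z_k$ and to $z_{\alpha k}$ if
$\epsilon_{\alpha k}=1$;
\item the lines $L_\alpha$.
\end{enumerate}
Vertical lines are active on the right, and all others are active above. The
inputs are $z^\pm=z\pm(0,\eta)$ for all sites $z$, with $\eta>0$ small. They are
$\theta$-generic, there are twice as many of them as vertical lines, and the
leftmost vertical line is active at all of them.

Let $A(z^\pm)$ denote their patterns, and consider an element
\[
\sum_z\bigl(a(z)A(z^+)+a'(z)A(z^-)\bigr)
\]
of $E$. Its coordinates of type (a) vanish exactly when $a'(z)=-a(z)$ for every
site, as one sees by reading the sites from right to left. In that case its
coordinate at a nonvertical line $L$ is $\sum_{z\in L}a(z)$. The first $n$
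coordinates are then the numbers $a(z_k)$. The coordinates of type (b) vanish
exactly when $a(z'_{\alpha k})=-a(z_k)$ and
$a(z_{\alpha k})=\epsilon_{\alpha k}a(z_k)$ for all these sites. Given this, the
coordinates of type (c) vanish exactly when $(a(z_k))_k\in E_0$.
\end{proof}

\thmshallow*

\begin{proof}
Apply Lemma~\ref{lem:planar} to \eqref{eq:E0}. This uses at most $Cr$ neurons for
an absolute constant $C$. Take $r=\lfloor n_1/C\rfloor$, and reach width $n_1$ by
adding neurons that are strictly inactive at all the chosen inputs. Let $\A$ be
the set of patterns at these inputs. Proposition~\ref{prop:core} gives
$\delta(U^\A)>2^{2^r}$ for $(n_0,n_2)=(3,4)$.

Transposing the blocks gives the same bound for $(n_0,n_2)=(4,3)$. It extends to
all sizes in \eqref{eq:sizes} by Lemma~\ref{lem:retract}, with $\iota$ padding the
blocks by zeros and $\pi$ deleting the added rows and columns. Padding $W_1$ and
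the inputs by zeros realizes $\A$ at generic inputs in $\R^{n_0}$. Hence
$\A\subseteq\A_\theta$ on a nonempty open set of parameters. Intersect it with the
open dense set of nondegenerate parameters.
\end{proof}

\section{Canonical pattern varieties of deep networks}\label{sec:deep}

A pattern whose second hidden layer is inactive has block zero. We can therefore
hide regions by making that layer active only near finitely many rays. This needs
additional first-layer neurons. We arrange that their rank-one matrices can be
recovered linearly from the blocks, by taking differences across walls as in
\cite[\S3]{FFW}, so that they split off as a product factor.

\begin{proposition}[Transfer to two hidden layers]\label{prop:transfer}
Let $n_0\geq3$, and let $\theta\in\PP_{n_0,n_1,n_2}$ have no zero first-layer row.
Let $\A\subseteq\A_\theta$ consist of $N\geq1$ patterns sharing an active neuron,
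and put $K=6n_0N$. For every $n\geq n_1+K+n_0$, there is a nonempty open set of
parameters $\theta'\in\PP_{n_0,n,n_2,1}$ for which $U^{\A_{\theta'}}$ is linearly
isomorphic to $U^\A\times\RR^K$.
\end{proposition}

\begin{proof}
Put $d=n_0-1\geq2$. Choose coordinates $(x_0,\xi)\in\R\times\R^d$ in which $x_0$
is the preactivation of the shared neuron, and identify the chart $x_0=1$ with
$\R^d$. For each pattern of $\A$, choose an open ball $\mathcal B_z\subseteq\R^d$
with center $z$ whose closure consists of $\theta$-generic inputs with that
pattern. The $N$ closed balls are disjoint. Let $Z$ be the set of centers.

\emph{Step 1: a function with peaks at $Z$.}
Choose $v_1,\ldots,v_{2n_0}\in\R^d$ such that:
\begin{enumerate}[label=(\alph*)]
\item any $d$ of them are independent, and each map $z\mapsto v_i\cdot z$ is
injective on $Z$;
\item for any $d+1$ distinct indices $i$ and any points $z_i\in Z$ that are not
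all equal, the hyperplanes $v_i\cdot(\xi-z_i)=0$ have no common point.
\end{enumerate}
Both conditions hold generically. For (b), it suffices that the determinant with
rows $(v_i,v_i\cdot z_i)$ be a nonzero polynomial in the $v_i$. To see that it is,
number the indices $1,\ldots,d+1$ with $z_1\neq z_{d+1}$. Take independent
$v_1,\ldots,v_d$ with $v_1\cdot(z_{d+1}-z_1)\neq0$. Their hyperplanes meet in one
point other than $z_{d+1}$, and the last hyperplane can be chosen to miss it.

We may therefore take the $v_i$ in two groups of size $n_0$, close to two
orthogonal unit vectors, so that $|v_i\cdot v_j|<|v_i|^2/(2n_0)$ whenever $i,j$ are
in different groups. For small $\varepsilon>0$, put
$\ell_{iz}=v_i\cdot(\xi-x_0z)/\varepsilon$ and
\[
g=\sum_{i,z}\bigl(\ReLU(\ell_{iz}+x_0)-2\ReLU(\ell_{iz})+\ReLU(\ell_{iz}-x_0)\bigr).
\]
This uses $K$ neurons, which we call \emph{tent neurons}. On the chart,
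$g=\sum_{i,z}\max(0,1-|\ell_{iz}|)$.

For small $\varepsilon$, the summands with a fixed index $i$ have disjoint supports,
by (a). Thus $g(\xi)>d$ requires positive summands for at least $d+1$ different
indices. For $d+1$ hyperplanes without a common point, the largest of the distances
from $\xi$ to them has a positive lower bound. By (b), these summands therefore have
the same center $z$ once $\varepsilon$ is small, and (a) then gives
$|\xi-z|=O(\varepsilon)$. Consequently, we may fix $\varepsilon$ so that
\begin{equation}\label{eq:outside}
g\leq d\quad\text{on the chart outside the balls.}
\end{equation}
On the other hand, for $\sigma\in\{0,\pm1\}$ the hyperplane $\ell_{iz}=\sigma$
contains the point $z+\sigma\varepsilon v_i/|v_i|^2$, which we may assume lies in
$\mathcal B_z$. At this point, the $n_0$ summands with center $z$ from the other
group each exceed $1-1/(2n_0)$. Hence
\begin{equation}\label{eq:inside}
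\text{each hyperplane }\ell_{iz}=\sigma\text{ contains a point of }\mathcal B_z
\text{ where }g>d+\tfrac12 .
\end{equation}
By (a), these $K$ hyperplanes are distinct for small $\varepsilon$.

\emph{Step 2: the network.}
Choose a simplex in the chart containing the closed balls in its interior. Write
the cone over it as $\{b_1\leq0,\ldots,b_{n_0}\leq0\}$ for linear forms $b_t$, and
put
\[
\psi=g-C\sum_t\ReLU(b_t).
\]
The sum is positive at every nonzero input with $x_0\leq0$. By homogeneity and
compactness, we can fix $C>0$ so that $\psi<0$ at all such inputs. On the balls,
$\psi=g$.

The first hidden layer consists of the $n_1$ original neurons, the $K$ tent
neurons, and the $b_t$, with copies of $b_1$ added to reach width $n$. Only the
tent hyperplanes meet the balls. The second hidden layer has preactivations
\[
h_j=\psi-\tau_j\ReLU(x_0),\qquad j=1,\ldots,n_2,
\]
with distinct thresholds $\tau_j\in(d,d+\frac12)$ chosen as follows. In each tent
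hyperplane of the chart, take a segment from the point in \eqref{eq:inside} to a
point outside all the balls. Since $d\geq2$, we can do so with the segment
contained in no other first-layer hyperplane. Each segment then meets the other
hyperplanes in finitely many points. Choose the $\tau_j$ to avoid the values of
$\psi$ at all these points. With any output weights, this defines a parameter
$\theta_0$.

\emph{Step 3: the span of the canonical patterns.}
Let $E$ be the span of $\A$, and put $E'=E\times\C^K\times0\subseteq\C^n$. We claim
that, for every $\theta'$ near $\theta_0$,
\begin{equation}\label{eq:span}
\operatorname{span}\{B\otimes A:(A,B)\in\A_{\theta'}\}=\C^{n_2}\otimes E' .
\end{equation}

By \eqref{eq:outside} and the choice of $C$, every $h_j$ is negative on the compact
set of unit vectors outside the open cones over the balls. This persists near
$\theta_0$, as do the signs of the original neurons and the $b_t$ on the closed
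balls. Thus $B\neq0$ implies $A\in E'$, which proves one inclusion.

For the other, fix $j$ and a tent neuron $k$ with center $z$. Follow its segment to
the first point $\xi$ where $\psi=\tau_j$. Up to this point $\psi>d$, so
$\xi\in\mathcal B_z$ by \eqref{eq:outside}. The only hidden preactivations vanishing
at $\xi$ are $h_j$ and that of neuron $k$. Near $\xi$, the function $h_j$ is affine
and nonconstant along the segment, so it changes sign. Move slightly along the
segment in either direction, and then still more slightly to either side of the
hyperplane. This gives four $\theta_0$-generic inputs, with patterns of the form
\[
(A,B),\qquad(A+e_k,B),\qquad(A,B+e_j),\qquad(A+e_k,B+e_j).
\]
All four belong to $\A_{\theta'}$ for $\theta'$ near $\theta_0$. Taking differences
puts $e_j\otimes A$ and $e_j\otimes e_k$ in the left side of \eqref{eq:span}. Here
$A$ agrees with the pattern of $z$ on the original neurons and is zero on the
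$b_t$. As $j$ and $k$ vary, these tensors span $\C^{n_2}\otimes E'$.

\emph{Step 4: the variety.}
For variable weights $(W_1,W_2,W_3)$, let $V_k$ be the product of column $k$ of
$\diag(W_3)W_2$ and row $k$ of $W_1$. The tuple $(V_k)$ ranges over $\RR^n$, and
\[
M_{(A,B)}=B^\top\sum_kA_kV_k .
\]
By \eqref{eq:span}, the linear map sending $(V_k)\in\Mat^n$ to these blocks has
kernel $E'^\perp\otimes\Mat$. Therefore $U^{\A_{\theta'}}$ is linearly isomorphic
to $U_{E'}=U_E\times\RR^K$.
\end{proof}

\thmdeep*

\begin{proof}
Apply Theorem~\ref{thm:shallow} with width $k=\lfloor n_1/(14n_0)\rfloor$. The
resulting set $\A$ has at most $2k$ patterns, and $k+12n_0k+n_0\leq n_1$.
Proposition~\ref{prop:transfer} gives an open subset of $\PP_{n_0,n_1,n_2,1}$ on
which the canonical pattern variety is linearly isomorphic to $U^\A\times\RR^K$.
Since $0\in\RR$, Lemma~\ref{lem:retract} gives
$\delta(U^\A\times\RR^K)\geq\delta(U^\A)$. This proves the degree bound for
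architecture $(n_0,n_1,n_2,1)$.

For the general architecture, take $(W_1,W_2)$ from this open set and make all
later weights positive. A hidden neuron in a later layer is then active exactly
when the second-layer pattern $B$ is nonzero. The canonical patterns thus correspond
bijectively to the previous pairs $(A,B)$. As polynomials in the weights, their
blocks are
\[
W_m\cdots W_3\diag(B)W_2\diag(A)W_1,
\]
including when $B=0$. The product $W_m\cdots W_3$ can equal any matrix supported on
its first row. So Lemma~\ref{lem:retract} applies, with $\pi$ retaining the first
row of each block and $\iota$ padding by zero rows.

Finally, intersect the resulting open set with the set of pattern-stable parameters,
which is open and dense for every architecture \cite[\S5.3]{FFW}.
\end{proof}

The construction in Section~\ref{sec:core} needs matrices of rank three with a
nonzero kernel on one side, which accounts for \eqref{eq:sizes}. If
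$\min(n_0,n_2)=1$, then $\RR=\Mat$ and every shallow pattern variety is linear. We
do not settle the sizes in between.

\begin{problem}
Does Theorem~\ref{thm:shallow} hold when $\min(n_0,n_2)=2$, or when $n_0=n_2=3$?
\end{problem}

\section{Shallow networks with opposite neurons}\label{sec:opposite}

When two neurons are opposite, crossing their common wall reveals only the
difference of their rank-one matrices. Eliminating the remaining freedom already
forces exponential degree.

\thmopposite*

\begin{proof}
Put $k=3r$, so that $\Mat=\C^{2\times(k+1)}$. The canonical patterns are
$(A,\mathbf1-A)$, where $A$ runs through the canonical patterns of the rows
$w_1^\top,\ldots,w_k^\top$. For each $j$, two of these patterns $A$ differ only in
coordinate $j$ \cite[Lemma~3.3]{FFW}. The span $E$ of $\A_\theta$ therefore has a
basis consisting of the vectors $(e_j,-e_j)$ and $(\mathbf1,\mathbf1)$. Thus
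$U_E\subseteq\Mat^{k+1}$ is parametrized by
\[
D_j=V_j^+-V_j^-\quad(1\leq j\leq k),\qquad
L=\sum_{j=1}^k(V_j^++V_j^-),\qquad V_j^\pm\in\RR .
\]
Since $\dim\RR=k+2$, we have $\dim U_E\leq2k(k+2)<2(k+1)^2$, so
$U_E\neq\Mat^{k+1}$. Suppose a nonzero polynomial of degree $d$ vanishes on $U_E$.
We show that $d\geq3^{(r-1)/2}$. As $r\geq2$, this also shows that $U_E$ spans
$\Mat^{k+1}$, and the theorem follows.

Call a subset of an affine space \emph{thin} if a nonzero polynomial of degree at
most $d$ vanishes on it. We use two observations. First, if we fix some coordinates
of a thin set, the resulting slice is thin for a dense set of values. Second, if
$Z_1,Z_2,\ldots$ are thin and every point of $Z$ is a limit of points
$z_\nu\in Z_\nu$, then $Z$ is thin. For the second, normalize the coefficient vectors
of the polynomials and pass to a convergent subsequence.

\emph{Step 1: a recurrence.}
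If $T$ is a $2\times2$ matrix with trace $0$ and determinant $-1$, then the matrices
$\frac12(T\pm I_2)D_j$ lie in $\RR$. Their difference is $D_j$ and their sum is
$TD_j$. Hence the slice of $U_E$ over $D=(D_1,\ldots,D_k)$ contains
\[
Z(D)=\Bigl\{\sum_jT_jD_j:\ \tr T_j=0,\ \det T_j=-1\Bigr\}.
\]
By the two observations, $Z(D)$ is thin for every $D$.

Take $D_j$ equal to $\sigma_jI_2$ in columns $j,j+1$ and zero elsewhere, with
$\sigma_j\in\C\setminus\{0\}$. In these columns, $T_jD_j$ is an arbitrary matrix
\[
\begin{pmatrix}a_j&b_j\\c_j&-a_j\end{pmatrix}
\qquad\text{with}\qquad a_j^2+b_jc_j=\sigma_j^2 .
\]
The columns of $L$ are
\[
L_1=\binom{a_1}{c_1},\qquad
L_j=\binom{b_{j-1}+a_j}{c_j-a_{j-1}}\quad(2\leq j\leq k),\qquad
L_{k+1}=\binom{b_k}{-a_k}.
\]
As long as the $c_j$ are nonzero, the columns $L_1,\ldots,L_k$ determine all these
entries successively and continuously. For a dense set of $(L_2,\ldots,L_k)$, the
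resulting set of pairs $(L_1,L_{k+1})$ is thin. Let $(L_2,\ldots,L_k)$ tend to zero,
and put $a_0=c_1$ and $a_{k+1}=-b_k$. We conclude that the tuples
$(a_0,a_1,a_k,a_{k+1})$ arising from sequences of nonzero numbers with
\begin{equation}\label{eq:recurrence}
a_{j+1}a_{j-1}=a_j^2-\sigma_j^2\qquad(1\leq j\leq k)
\end{equation}
form a thin set.

\emph{Step 2: degeneration to a monomial map.}
Let $\tau>0$ and $N_0=N_1=0$, and define successively
\[
\begin{array}{lll}
\sigma_j^2=\tau^{2N_j+1},&N_{j+1}=2N_j-N_{j-1}&\text{if }3\nmid j,\\[2pt]
\sigma_j^2=-\tau^{2N_j-1},&N_{j+1}=2N_j-N_{j-1}-1&\text{if }3\mid j .
\end{array}
\]
The rescaling $a_j=\tau^{N_j}u_j$ preserves thinness. It turns
\eqref{eq:recurrence} into $u_{j+1}u_{j-1}=u_j^2-\tau$ if $3\nmid j$, and into
$u_{j+1}u_{j-1}=1+\tau u_j^2$ if $3\mid j$. Let $\tau\to0$. The set of tuples
$(u_0,u_1,u_k,u_{k+1})$ with $u_0u_1\neq0$ given by the limiting recurrence is again
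thin. Three steps of this recurrence give
\begin{equation}\label{eq:monomial}
(u_{3t+3},\,u_{3t+4})=(u_{3t}^{-2}u_{3t+1}^{3},\ u_{3t}u_{3t+1}^{-2}),
\qquad0\leq t<r.
\end{equation}

\emph{Step 3: growth of the exponents.}
Distinct Laurent monomials in $u_0,u_1$ are linearly independent. Thinness therefore
forces two distinct monomials of degree at most $d$ in $u_0,u_1,u_k,u_{k+1}$ to agree
as functions of $u_0,u_1$. Their ratio gives
\[
u_k^au_{k+1}^b=u_0^{a'}u_1^{b'},\qquad(a,b)\neq(0,0),\qquad
|a|+|b|+|a'|+|b'|\leq2d .
\]
Each substitution \eqref{eq:monomial} replaces an exponent pair $(a,b)$ by
$(-2a+b,\,3a-2b)$, which multiplies $\sqrt3a-b$ by $-(2+\sqrt3)$. Hence
$|\sqrt3a'-b'|=(2+\sqrt3)^r|\sqrt3a-b|$. Multiply by $|\sqrt3a+b|$ and use
$|3a^2-b^2|\geq1$ to obtain
\[
3^r\leq(2+\sqrt3)^r\leq|\sqrt3a'-b'|\,|\sqrt3a+b|
\leq3(|a'|+|b'|)(|a|+|b|)\leq3d^2 .\qedhere
\]
\end{proof}

\begin{problem}
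Can the canonical pattern ideal of a degenerate shallow network require generators
whose degree is doubly exponential in the width?
\end{problem}

\end{document}
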